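# A symmetry proof of the Diggle–Marron equivalence of bandwidth selectors

Claude

*Autonomous unpublished manuscript*

AMS 2020 subject classification: primary 62G07, secondary 60G55.

Key words and phrases: Bandwidth selection, Cox process, Cross-validation, K-function, Smoothed bootstrap, Uniform kernel

## Summary

The bandwidth of a kernel estimator may be chosen by least squares cross-validation, or by minimizing an estimated mean squared error under a stationary Cox process model. Diggle and Marron proved that the two choices coincide for every data set on the line, when the kernel is uniform and no boundary adjustment is made. Their proof evaluates both criteria, one pair of observations at a time, and compares the answers. This note proves the same theorem without either evaluation. The integrated square in cross-validation is written as the probability of a window with a random center, and the integral in the Cox process criterion as the probability of a window with a random width. One change of sign turns the first into the second. Section 1 defines the selectors. Section 2 states the theorem and explains the idea. Section 3 compares the argument with earlier work. The complete proof, which uses no outside result, is in the appendix.

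## 1. The Selectors

Let $X_1,\ldots,X_n$, with $n\ge1$, be real numbers, not necessarily distinct, and let $T>0$. In applications these are either a sample from a density $f$ or the events of a point process observed on $[0,T]$. The uniform kernel with bandwidth $t>0$ is

$$\delta_t(x)=(2t)^{-1}1_{[-t,t]}(x), \tag{1.1}$$

and the corresponding estimates of density and intensity are

$$\hat f_t(x)=n^{-1}\sum_{i=1}^n\delta_t(x-X_i),\qquad \hat\lambda_t(x)=n\hat f_t(x).$$

Least squares cross-validation is due to Rudemo (1982) and Bowman (1984). In the version studied by Stone (1984), the bandwidth $\hat t_{CV}$ minimizes

$$CV(t)=\int_{\mathbb R}\hat f_t(x)^2\,dx-2n^{-2}\sum_{i\ne j}\delta_t(X_i-X_j), \tag{1.2}$$

where the sum is over ordered pairs. This score estimates $\int(\hat f_t-f)^2$, apart from a term free of $t$.

The second selector is due to Diggle (1985). He models the data as a Cox process driven by a stationary random intensity $\Lambda$, and expresses $E[\hat\lambda_t(x)-\Lambda(x)]^2$ through the mean $\mu$ of $\Lambda$ and the $K$-function of the process. These are estimated by

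$$\hat\mu=n/T,\qquad \hat K(y)=Tn^{-2}\sum_{i\ne j}1_{[-y,y]}(X_i-X_j),\quad y\ge0. \tag{1.3}$$

The resulting bandwidth $\hat t_M$ minimizes

$$\hat M(t)=(2\hat\mu t)^{-1}-t^{-1}\hat K(t)+(2t)^{-2}\int_0^{2t}\hat K(y)\,dy. \tag{1.4}$$

These are the criteria compared by Diggle and Marron (1988). As in their theorem, neither is adjusted for boundary effects. The two statistical models serve only as motivation, and the data are held fixed from now on.

## 2. The Equivalence

The result to be proved is Theorem 2.1 of Diggle and Marron (1988).

**Theorem 2.1:** *Let the kernel be (1.1). For any data $X_1,\ldots,X_n$ and any $T>0$, a bandwidth minimizes $CV$ if and only if it minimizes $\hat M$.*

**Proof:** By (1.1) and (1.3), the term subtracted in (1.2) is $(Tt)^{-1}\hat K(t)$. So Lemma 2.2 below gives $T\cdot CV(t)=\hat M(t)$ for every $t>0$, and the positive factor $T$ does not affect minimizers. ∎

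**Lemma 2.2:** *For the kernel (1.1) and every $t>0$,*

$$T\int_{\mathbb R}\hat f_t(x)^2\,dx=(2t)^{-2}\int_0^{2t}\big[\hat\mu^{-1}+\hat K(y)\big]\,dy.$$

The appendix proves Lemma 2.2 from the definitions.

The idea is as follows. The mass of an interval is the mass up to its right endpoint minus the mass below its left endpoint. Hence the expected mass of a random interval depends only on the distributions of the two endpoints taken separately. Now let $U$ be uniform on $[-t,t]$, and compare

$$[-t+U,\;t+U]\qquad\text{and}\qquad[-t-U,\;t+U]. \tag{2.1}$$

The right endpoints are equal and the left endpoints have the same distribution, so the expected masses agree. The first interval is a window of fixed width moved at random, and it produces $\int\hat f_t^2$. The second is a centered window whose radius is uniform on $[0,2t]$, and it produces the integral of $\hat K$.

## 3. Benefits of the Argument

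The only earlier proof of Theorem 2.1 known to the author is in the appendix of Diggle and Marron (1988). It also establishes $T\cdot CV=\hat M$, in four steps:

(i) integrate $\hat K$ term by term, obtaining a sum of the triangular functions $(2t-|X_i-X_j|)_+$;

(ii) expand $\hat f_t^2$ into diagonal and off-diagonal sums;

(iii) integrate each sum, the second by finding the length of the overlap of $[X_i-t,X_i+t]$ and $[X_j-t,X_j+t]$;

(iv) recognize the result of (i) in the result of (iii).

That proof is already elementary and fairly short. The gain here is that these steps are replaced by the change of sign in (2.1). The square is not expanded, no overlap is measured, and the triangular function never appears. Close and distant pairs need not be distinguished, and the diagonal enters only as the chance $1/n$ of drawing the same index twice.

The argument also shows why the two calculations agree. The change of sign uses only that $U$ is symmetric and bounded by $t$, so the same lines prove a formula in which there need be no triangular function at all.

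**Lemma 3.1:** *For the kernel (1.1), and any random variable $V$ which is symmetric about $0$ and satisfies $|V|\le t$,*

$$2tT\,n^{-1}\sum_{j=1}^nE\hat f_t(X_j+V)=\hat\mu^{-1}+E\hat K(t+V).$$

This is also proved in the appendix, and is not needed for the theorem. It says that perturbing the points of evaluation by $V$ has the same average effect on the window counts as perturbing the bandwidth by $V$.

The ingredients of the proof have precedents. Drawing from a kernel estimate by adding noise to a randomly chosen observation is the smoothed bootstrap; see Silverman (1986, Section 6.4). Hjort (1999) organizes bandwidth selection, including cross-validation, around the difference of two observations, although he retains the convolution of the kernel with itself. Rearrangements of interval probabilities for symmetric variables are familiar from the theory of peakedness, which goes back to Birnbaum (1948).

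The calculation closest to (2.1) is in Jalowy and Stange (2025, Section 4.1). To find covariances of interval counts for stationary hyperuniform processes, they write the mass of a moving window as a difference of two tails, integrate the tails separately, and use the symmetry of the pair correlation measure. No novelty is claimed for these devices individually. The contribution of this note is their combination into a proof of Theorem 2.1.

## Appendix

**Proof of Lemma 2.2:** Take $I$, $J$ and $U$ independent, with $I$ and $J$ uniform on $\{1,\ldots,n\}$ and $U$ uniform on $[-t,t]$. Put $D=X_I-X_J$. Since $P(I=J)=1/n$, the definitions (1.3) say that

$$T\,P(|D|\le y)=\hat\mu^{-1}+\hat K(y),\qquad y\ge0. \tag{A.1}$$

The definition of $\hat f_t$ says both that it is the density of $X_J+U$ and that $2t\hat f_t(x)=P(-t+x\le X_I\le t+x)$. Therefore

$$\begin{aligned}
2t\int\hat f_t^2=2t\,E\hat f_t(X_J+U)&=P(D\le t+U)-P(D<-t+U)\\
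&=P(D\le t+U)-P(D<-t-U)\\
&=P(|D|\le t+U).
\end{aligned} \tag{A.2}$$

The second line holds because $(D,-U)$ has the same distribution as $(D,U)$, and the third because $t+U\ge0$. As $t+U$ is uniform on $[0,2t]$ and independent of $D$, averaging (A.1) over $y\in[0,2t]$ gives the lemma. ∎

**Proof of Lemma 3.1:** Take $V$ independent of $(I,J)$. Apart from its first equality, (A.2) used only the independence, the symmetry and the bound on $U$. Thus $2t\,E\hat f_t(X_J+V)=P(|D|\le t+V)$. Multiply by $T$, condition on $V$, and apply (A.1). ∎
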